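# Learning Linear Dynamics from a Single Surviving Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Many time series are on record only because they survived: the fund stayed open, the population did not die out, the particle never left the field of view. Conditioning on survival distorts every transition of the process, and the conditioning event is exponentially unlikely.

We study this bias for the linear system $x_t=A_*x_{t-1}+w_t$ in $\mathbb R^d$. The learner receives one trajectory of length $T$, conditioned on $x_t\in S_t$ for all $t$. The sets are arbitrary and are accessed through membership oracles. We assume only that the whole trajectory survives with probability at least $\alpha^T$. We give a polynomial-time estimator with Frobenius error $\mathrm{poly}(1/\alpha)\cdot d\sqrt{\log T/T}$ for every $A_*$ of bounded norm, including explosive ones. For stable systems, after a polynomial burn-in, one further step reduces the error to
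$$O\big((d+\alpha^{-2})/\sqrt T\big).$$
We prove that this rate is minimax optimal in $d$, $\alpha$ and $T$ simultaneously, and that consistent estimation is impossible without the oracles.

The optimal estimator generates artificial noisy measurements of the trajectory, given which the states are independent when the candidate matrix is correct. It then corrects the candidate using the correlation that remains between consecutive states.

## 1 Introduction

Identifying a linear dynamical system means recovering the matrix $A_*$ from a trajectory of
$$x_t=A_*x_{t-1}+w_t,\qquad w_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I).$$
The standard theory takes the observed trajectory to be a typical one. We consider trajectories that are subject to *survivorship bias*. A run is discarded as soon as some $x_t$ leaves a set $S_t$, and the learner is given one run that lasted for $T$ steps. She learns nothing about the discarded runs.

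This selection can create dynamics that are not there. A random walk that happened to stay in an interval looks strongly mean-reverting. Brown, Goetzmann and Ross (1995) analyzed such effects in the returns of surviving markets. Braunsteins, Hautphenne and Minuesa (2022) studied the bias of standard estimators for populations that have escaped extinction. To our knowledge, no finite-sample guarantee was known for recovering $A_*$ from a survivor, even when $d=1$.

We solve the problem for arbitrary, time-varying sets, given oracles that decide whether a point lies in $S_t$. Informally, our assumptions are the following (see Section 3).

**Assumption 1:** The trajectory survives with probability at least $\alpha^T$. Individual steps may be far less likely than $\alpha$.

**Assumption 2:** A bound on the operator norm of $A_*$ is known.

**Assumption 3:** The system is stable. This is needed only for the sharp rate, and the stability margin affects only the burn-in.

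Two lines of work come close to this problem.

**Truncated statistics.** Daskalakis, Gouleakis, Tzamos and Zampetakis (2018) learn a Gaussian from independent samples conditioned on a set of constant mass, using a membership oracle. A survivor is also a truncated Gaussian sample, in dimension $dT$. However, there is only one sample, and the mass of the set is exponentially small.

**Censored dynamics.** Plevrakis (2021) learns a stable linear system whose state is hidden while it is outside $S_t$. There the system keeps running, so an observed transition is a Gaussian truncated to a known set. That is false for a survivor, whose transitions are also biased toward states with good prospects of future survival.

### Our Contributions

**Our algorithm.** The first stage perturbs one coordinate of one state at a time. Whenever the perturbed state also survives, it records the pair, and it then fits a logistic model that tells the real state from the perturbed one. This gives the optimal dependence on $d$ and $T$, up to a logarithm, without stability. The second stage is a single Newton step that attains the minimax rate.

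**Estimation by decoupling.** Given the measurements $x_t+A_*x_{t-1}+\zeta_t$, where the $\zeta_t$ are fresh standard Gaussians, the states of a survivor are independent truncated Gaussians. Moreover, the geometric mean of their survival probabilities is at least about $\alpha$. The learner can simulate these measurements for any candidate matrix. This yields an estimating equation that involves only $d$-dimensional integrals. Steps that are too unlikely to simulate can be suppressed without introducing bias.

**Technical contributions and insights.** Truncation can shrink the variance of a state by a factor $\alpha^2$, but it cannot do so in many directions at once. We aggregate this fact over time, although the affected directions and the survival probabilities vary from step to step. This is why $d$ and $\alpha^{-2}$ add in the rate. In particular, for $\alpha\ge d^{-1/2}$, conditioning on an event of probability $\alpha^T$ leaves the minimax rate unchanged. For the first stage, we prove a small-ball bound over all large subsets of times. It withstands exponentially unlikely conditioning and requires no bound on the states.

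### 1.1 Further Related Work

**Truncation with independent data.** Truncated regression was studied by Daskalakis et al. (2019), and unknown sets by Lee, Mehrotra and Zampetakis (2024). For unknown sets with low-degree boundaries, Vári-Kakas and Wiedmer (2026) obtain polynomial dependence on the inverse mass and show that it is necessary. For a single halfspace, polylogarithmic dependence is possible (Liu et al., 2026). These results use independent samples.

**Linear system identification.** Without selection, sharp single-trajectory bounds are due to Simchowitz et al. (2018) and Sarkar and Rakhlin (2019). Our Lemma 6.1(a) is a version of the small-ball bound of the former, in the all-subsets form of Plevrakis (2021). The proof is different. Plevrakis also estimates the survival probability of each step by sampling and treats unlikely steps separately, as our weights in Section 4.3 do.

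**Learning from one constrained sample.** Conditioning on neighboring sites goes back to Besag (1974). It has been used for discrete models with hard constraints by Bhattacharya and Ramanan (2021) and by Galanis, Kalavasis and Kandiros (2024). Our first stage combines it with conditional noise-contrastive estimation (Ceylan and Gutmann, 2018).

**Auxiliary variables.** Removing a quadratic interaction with Gaussian variables is the Hubbard–Stratonovich transformation, which Martens and Sutskever (2010) used for sampling. One-step refinement of a pilot estimator is classical (van der Vaart, 1998, Section 5.7).

## 2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\langle U,V\rangle=\operatorname{tr}(U^\top V)$. Linear maps on $\mathbb R^{d\times d}$ carry the operator norm induced by $\|\cdot\|_F$. For symmetric $K,K'$, we identify the map $D\mapsto K'DK$ with $K'\otimes K$. A distribution $Q$ conditioned on a set $S$ is denoted by $Q|_S$, and $\sigma(s)=1/(1+e^{-s})$.

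The symbols $c,C,\lesssim$ involve only absolute constants. The symbol $\Pi$ denotes a fixed polynomial in $d,R,\tau,1/\alpha,\log T$, which may change from line to line; $R$ and $\tau$ are defined below. Throughout, $T\ge3$. Running times count real arithmetic operations, Gaussian and uniform draws, and oracle calls.

## 3 Surviving Trajectories: Model and Main Theorem

Let $\mathbb P_0$ be the law of $x_t=A_*x_{t-1}+w_t$ for $t=1,\dots,T$, with $x_0=0$. Fix Borel sets $S_1,\dots,S_T\subseteq\mathbb R^d$, and let $\mathcal S$ be the event that $x_t\in S_t$ for all $t$. The learner sees one trajectory from
$$\mathbb P=\mathbb P_0(\,\cdot\mid\mathcal S),$$
and has a membership oracle for each $S_t$. Unless stated otherwise, probabilities refer to $\mathbb P$ and to the learner's own randomness.

**Assumption 1.** $\mathbb P_0(\mathcal S)\ge\alpha^T$ for some $\alpha\in(0,1]$.

**Assumption 2.** $\|A_*\|\le R$ for a known $R\ge1$.

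**Assumption 3.** $\sum_{k\ge0}\|A_*^k\|\le\tau<\infty$.

**Example 3.1.** Take $d=1$, $|A_*|\le2$ and $S_t=[-1,1]$. From any surviving state, the next one survives with constant probability, so $\alpha$ is a constant. For a different example, take $A_*=0$, give every $k$-th set Gaussian mass $\alpha^k$, and let the other sets be $\mathbb R^d$. With $k\approx\log^2T$, Assumption 1 holds although about $T/\log^2T$ steps are out of reach of polynomial-time rejection sampling.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold under Assumptions 1 and 2.*

*(a) If $T\ge(2/\alpha)^Cd\log T$, then Algorithm 2 makes at most $dT/4$ oracle calls, and with probability at least $1-1/T$ its output satisfies*
$$\|A_0-A_*\|_F\le(2/\alpha)^C\,R^2\,d\sqrt{\frac{\log T}{T}}.$$

*(b) If Assumption 3 also holds and $T\ge(2dR\tau/\alpha)^C$, then with probability at least $0.99$, Algorithm 1 started at $A_0$ returns $\widehat A$ with*
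$$\|\widehat A-A_*\|_F\le CR^2\,\frac{d+\alpha^{-2}}{\sqrt T}.$$

*Neither algorithm needs $\alpha$ or $\tau$. Both run in time polynomial in $d$, $T$, $\log(2R)$ and $\log(2+\max_t\|x_t\|)$.*

The next theorem, proved in Appendix C, shows that the rate is optimal and that the oracles are needed.

**Theorem 2.** *(a) Let $d\ge1$, $\alpha\in(0,1]$ and $T\ge(d+\alpha^{-2})^2$. For every estimator, even one that knows the sets, there is an instance satisfying Assumption 1 and $\|A_*\|\le1/2$ on which, with probability at least $1/3$,*
$$\|\widehat A-A_*\|_F\ge c\,\frac{d+\alpha^{-2}}{\sqrt T}.$$

*(b) Let $d=1$ and let $\alpha$ be a small enough absolute constant. For every $T$, no estimator without access to the sets has error below $1/4$ with probability $2/3$ on all instances satisfying Assumption 1 and $|A_*|\le1/2$.*

**Remark 3.1.** For constant $R$ and any $\tau\ge2$, the two theorems determine the minimax rate up to a constant factor, once $T$ exceeds the burn-in. We do not claim that the burn-in or the factor $R^2$ is optimal. Theorem 1(a) covers trajectories of length nearly linear in $d$. It also covers explosive systems such as $A_*=1.1\,I$, for which least squares can be inconsistent even without selection (Sarkar and Rakhlin, 2019).

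**Remark 3.2.** Theorem 1(a) would be false with an unknown noise variance. Consider the scalar systems whose coefficient and variance are $(a,s^2)$ and $(1/a,s^2/a^2)$. Expanding the squares shows that their log-densities differ by a constant plus a multiple of $x_T^2$. With $S_t=[-1,1]$, the likelihood ratio between their survivors is therefore bounded uniformly in $T$.

Sections 4 and 5 treat the Newton step. Section 6 supplies its starting point and completes the proof of Theorem 1.

## 4 Refining an Estimate by Decoupling

The Newton step has the following guarantee. It is uniform over the starting point, so both stages can use the same trajectory.

**Theorem 3.** *Under Assumptions 1–3, there is a fixed polynomial $\Pi_0$ in $d,R,\tau,1/\alpha,\log T$ such that, if $T\ge\Pi_0$, the following holds with probability at least $0.996$. For every $B$ with $\|B\|\le R$ and $\delta:=\|B-A_*\|_F\le1/\Pi_0$, and for all approximations that meet the accuracy in line 2, Algorithm 1 started at $B$ satisfies*
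$$\|\widehat A-A_*\|_F\le CR^2\,\frac{d+\alpha^{-2}}{\sqrt T}+\Pi_0\Big(\delta^2+\frac1T\Big).$$

### 4.1 Existing Techniques and Where They Stop

Given the past, the next state of a survivor has density proportional to
$$e^{-\|y-A_*x_{t-1}\|^2/2}\;\mathbf 1\{y\in S_t\}\;\mathbb P_0\big(x_s\in S_s\text{ for all }s>t\mid x_t=y\big).$$
Truncated regression of $x_t$ on $x_{t-1}$ omits the last factor, so its model is misspecified. The full likelihood includes that factor, but estimating its gradient by rejection sampling can take $\alpha^{-T}$ trials.

Conditioning on both neighbors of $x_t$ does give a truncated Gaussian. However, its covariance is unknown, the regressors are unbounded, and many steps may be impossible to simulate (Example 3.1). Also, only alternate states are conditionally independent. Charging the entire cost $T\log(1/\alpha)$ to half of the states gives a typical survival probability of $\alpha^2$, which loses the sharp exponent.

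### 4.2 Our Approach

Draw $\zeta_1,\dots,\zeta_T\sim\mathcal N(0,I)$ independently. For a candidate matrix $B$, define
$$u_t(B)=x_t+Bx_{t-1}+\zeta_t.$$
For $t<T$, let
$$\Lambda(B)=2(I+B^\top B),\qquad v_t(B)=u_t(B)+B^\top u_{t+1}(B),$$
$$Q_t^B=\mathcal N\big(\Lambda(B)^{-1}v_t(B),\ \Lambda(B)^{-1}\big).$$
Set $Q_T^B=\mathcal N(u_T(B)/2,I/2)$ and $a_t(B)=Q_t^B(S_t)$. We drop $B$ from the notation when $B=A_*$, and we write $u=(u_1,\dots,u_T)$.

**Lemma 4.1.** *Given $u$, the states are independent. Their laws are $Q_t$ under $\mathbb P_0$, and $Q_t|_{S_t}$ under $\mathbb P$. Moreover, $\mathbb E\prod_{t\le T}a_t^{-1}\le\alpha^{-T}$.*

*Proof.* Under $\mathbb P_0$, the joint log-density of $(x,u)$ is, up to a constant,
$$-\tfrac12\sum_t\|x_t-A_*x_{t-1}\|^2-\tfrac12\sum_t\|u_t-x_t-A_*x_{t-1}\|^2.$$
The products $x_t^\top A_*x_{t-1}$ cancel. The remaining terms that involve $x_t$ are $-\frac12x_t^\top\Lambda x_t+v_t^\top x_t$ for $t<T$, and $-\|x_T\|^2+u_T^\top x_T$ for $t=T$. Since $\mathcal S$ is a product set, both claims about the states follow.

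By Bayes' rule, the law of $u$ under $\mathbb P$ has density $\prod_ta_t/\mathbb P_0(\mathcal S)$ with respect to its law under $\mathbb P_0$. Hence $\mathbb E\prod_ta_t^{-1}=1/\mathbb P_0(\mathcal S)$. ∎

Thus, at the true matrix, the residuals of consecutive states are uncorrelated. We estimate $A_*$ by driving their empirical correlation to zero.

### 4.3 The Decoupled Newton Step

For a bounded function $f(y,y')$, and for $y,y'$ drawn independently from $Q_t^B$, define
$$[f]_t^B=\frac{\mathbb E_{y,y'}\big[f(y,y')\,\mathbf 1\{y,y'\in S_t\}\big]}{a_t(B)^2+T^{-2}}.\tag{1}$$
This is the mean of $f$ over two independent draws from $Q_t^B|_{S_t}$, multiplied by the weight
$$\omega_t(B)=\frac{a_t(B)^2}{a_t(B)^2+T^{-2}}.$$
The weight smoothly suppresses steps whose survival probability is far below $1/T$.

Let $r=10\sqrt{d+\log T}$ and $\chi(z)=z\,\mathbf 1\{\|z\|\le r\}$. Define the clipped residual and the clipped covariance by
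$$\psi_t(B)=[\chi(x_t-y)]_t^B,\qquad K_t(B)=\tfrac12\big[\chi(y-y')\chi(y-y')^\top\big]_t^B.$$
Finally, let
$$\Psi(B)=\sum_{t=1}^{T-2}\psi_{t+1}(B)\psi_t(B)^\top,\qquad H(B)=\sum_{t=1}^{T-2}K_{t+1}(B)\otimes K_t(B).$$

> **Algorithm 1: Decoupled Newton Step**
>
> **Input:** the trajectory, the oracles, and a matrix $B$.
> 1. Draw $\zeta_1,\dots,\zeta_T$.
> 2. By Monte Carlo, compute $\widetilde\Psi$ and $\widetilde H$ with $\|\widetilde\Psi-\Psi(B)\|_F\le1$ and $\|\widetilde H-H(B)\|\le1$.
> 3. Return $\widehat A=B+\widetilde H^{-1}\widetilde\Psi$ (or $B$, if $\widetilde H$ is singular).

For our choices of $f$, the numerator and denominator in (1) are means of variables that are bounded by $r^2$ and computable with the oracle. The denominator is at least $T^{-2}$. By Hoeffding's inequality, $\mathrm{poly}(d,T)$ draws suffice for line 2, with failure probability at most $1/T$.

## 5 Proof of Theorem 3

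**The decomposition.** Let $D=B-A_*$. Then $\widehat A-A_*=\widetilde H^{-1}(E_1+E_2)$, where
$$E_1=\Psi(A_*),\qquad E_2=\big(\widetilde\Psi-\Psi(A_*)+HD\big)+(\widetilde H-H)D.$$
If $\|H^{-1}\|\,\|\widetilde H-H\|\le1/2$, then $\widetilde H$ is invertible and $\|\widetilde H^{-1}H\|\le2$. In that case,
$$\|\widehat A-A_*\|_F\le2\|H^{-1}E_1\|_F+2\|H^{-1}\|\,\|E_2\|_F.\tag{2}$$
We first bound $H^{-1}$, and then the two error terms.

### The information matrix

**Lemma 5.1.** *If $T\ge\max\{(e/\alpha)^5,2R\}$, then on an event that is determined by $u$ and has probability at least $0.999$, we have $H\succ0$ and*
$$\operatorname{tr}H^{-1}\lesssim R^4\,\frac{(d+\alpha^{-2})^2}{T}.$$

We use a standard consequence of the maximum-entropy property of Gaussians.

**Claim 5.2.** *Let $\Sigma$ be the covariance of $\mathcal N(0,I)$ conditioned on a set of mass $a$. Then $F=\Sigma-I-\log\Sigma$ satisfies $F\succeq0$ and $\operatorname{tr}F\le2\log(1/a)$. In particular, $\Sigma\succeq(a^2/e)I$.*

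*Proof.* The conditioned law has KL divergence $\log(1/a)$ from $\mathcal N(0,I)$. Among laws with its mean $m$ and covariance $\Sigma$, the Gaussian has the smallest divergence, namely $(\|m\|^2+\operatorname{tr}F)/2$. The other assertions follow from $s-1-\log s\ge\max\{0,-1-\log s\}$ for $s>0$. ∎

*Proof of Lemma 5.1.* Let $L=1+\log(1/\alpha)$, so that $\log T\ge5L$. By Lemma 4.1 and Markov's inequality, with probability at least $0.999$,
$$\sum_{t<T}\log(1/a_t)\le T\log(1/\alpha)+\log1000\le(T-2)L.$$

*Step 1: discarding unlikely steps.* Call $t<T$ *usable* if $a_t\ge1/T$, and let $b$ be the number of unusable steps. Each of these contributes at least $5L$ to the sum above, so $b\le(T-2)/5$. Let $\mathcal G$ be the set of $t\le T-2$ for which $t$ and $t+1$ are both usable, and let $N=|\mathcal G|$. Then $N\ge T-2-2b\ge T/2$, and
$$\sum_{t\text{ usable}}\log(1/a_t)\le(T-2-5b)L\le NL.\tag{3}$$

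*Step 2: removing the clipping.* The covariance of $Q_t|_{S_t}$ is $C_t=\Lambda^{-1/2}\Sigma_t\Lambda^{-1/2}$, where $\Sigma_t$ is as in Claim 5.2 with mass $a_t$. Note that $2I\preceq\Lambda\preceq4R^2I$. For usable $t$, we therefore have $C_t\succeq I/(4eR^2T^2)$ and $\omega_t\ge1/2$.

For independent $y,y'\sim Q_t|_{S_t}$,
$$K_t=\omega_t\Big(C_t-\tfrac12\mathbb E\big[(y-y')(y-y')^\top\mathbf 1\{\|y-y'\|>r\}\big]\Big).$$
Before truncation, $y-y'$ is a centered Gaussian with covariance at most $I$. So, with $g\sim\mathcal N(0,I)$, the subtracted matrix has norm at most
$$T^2\,\mathbb E\big[\|g\|^2\mathbf 1\{\|g\|>r\}\big]\le8T^2e^{-r^2/8}\,\mathbb Ee^{\|g\|^2/4}=8T^22^{d/2}e^{-r^2/8}\le T^{-10}.$$
Hence $K_t\succeq C_t/4$. All the summands of $H$ are positive semidefinite, so
$$\operatorname{tr}H^{-1}\le\frac{16\|\Lambda\|^2}{N}\operatorname{tr}M^{-1},\qquad M=\frac1N\sum_{t\in\mathcal G}\Sigma_{t+1}\otimes\Sigma_t.\tag{4}$$

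*Step 3: averaging over time.* Let $F_t=\Sigma_t-I-\log\Sigma_t$, so that $-\log\Sigma_t\preceq I+F_t$. Let $\bar F$ and $\bar F'$ be the averages of $F_t$ and $F_{t+1}$ over $t\in\mathcal G$. By Claim 5.2 and (3), both are positive semidefinite with trace at most $2L$. The matrix logarithm is operator concave (Bhatia, 1997, Chapter V), so
$$-\log M\preceq-\frac1N\sum_{t\in\mathcal G}\big(\log\Sigma_{t+1}\otimes I+I\otimes\log\Sigma_t\big)\preceq(I+\bar F')\otimes I+I\otimes(I+\bar F).$$
Since $X\mapsto\operatorname{tr}e^X$ is monotone, $\operatorname{tr}M^{-1}\le e^2\operatorname{tr}(e^{\bar F'})\operatorname{tr}(e^{\bar F})$.

For $\lambda_i\ge0$ we have $\sum_i(e^{\lambda_i}-1)\le e^{\sum_i\lambda_i}-1$. Each of the two traces is therefore at most $d+e^{2L}=d+e^2\alpha^{-2}$. Substituting in (4) proves the lemma. ∎

### Bound on $E_1$

Condition on $u$. By Lemma 4.1, the vectors $\psi_t$ are independent, and
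$$\psi_t=\omega_t\,\mathbb E_y\,\chi(x_t-y),$$
where $y$ is an independent copy of $x_t$. The function $\chi$ is odd, and $\chi(z)z^\top=\chi(z)\chi(z)^\top$. Exchanging $x_t$ and $y$ gives
$$\mathbb E[\psi_t\mid u]=0,\qquad\mathbb E[\psi_tx_t^\top\mid u]=-\omega_t\,\mathbb E[\chi(x_t-y)y^\top\mid u]=K_t.\tag{5}$$
By Jensen's inequality, $\mathbb E[\psi_t\psi_t^\top\mid u]\preceq2\omega_tK_t\preceq2K_t$.

For any matrix $U$, the summands of $\langle U,E_1\rangle=\sum_t\psi_{t+1}^\top U\psi_t$ are martingale differences. Therefore
$$\mathbb E\big[\langle U,E_1\rangle^2\mid u\big]\le4\sum_t\langle U,K_{t+1}UK_t\rangle=4\langle U,HU\rangle.$$
On the event of Lemma 5.1, it follows that $\mathbb E[\|H^{-1}E_1\|_F^2\mid u]\le4\operatorname{tr}H^{-1}$. Outside a further event of probability $0.001$,
$$\|H^{-1}E_1\|_F\lesssim R^2\,\frac{d+\alpha^{-2}}{\sqrt T}.\tag{6}$$

### Bound on $E_2$

For $t<T$, let $X_t=1+\|x_{t-1}\|+\|x_t\|+\|x_{t+1}\|+\|\zeta_t\|+\|\zeta_{t+1}\|$. The next two claims are proved in Appendix B. The second is the only place where stability is used.

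**Claim 5.3.** *Let $|f|\le1$ and $t<T$. On $\{\|B\|\le R\}$, the $k$-th derivative of $B\mapsto[f]_t^B$ in any direction of unit Frobenius norm is at most $\Pi X_t^k$ in absolute value, for $k=1,2$.*

**Claim 5.4.** $\mathbb E\sum_{t<T}X_t^2\le\Pi T$.

With probability at least $0.999$, we thus have $\sum_tX_t^2\le\Pi T$. On this event, Taylor's theorem gives, for all $\|B\|\le R$,
$$\|H(B)-H\|\le\Pi T\delta,\qquad\|\Psi(B)-\Psi(A_*)-\Psi'D\|_F\le\Pi T\delta^2,\tag{7}$$
where the linear map $\Psi'$ is the derivative of $\Psi$ at $A_*$. It remains to compare $\Psi'$ with $-H$.

**Lemma 5.5.** *With probability at least $0.999$, $\|\Psi'+H\|\le\Pi\sqrt T$.*

*Proof.* Fix $U$ with $\|U\|_F=1$, and let a dot denote the derivative at $A_*$ in direction $U$. Condition on $u$. The matrix $\dot\Lambda$ is deterministic, and
$$\dot v_t=Ux_{t-1}+U^\top u_{t+1}+A_*^\top Ux_t.$$
By the chain rule,
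$$\dot\psi_t=\Gamma_tUx_{t-1}+\kappa_t,$$
where $\Gamma_t=\partial\psi_t/\partial v_t$ and the vector $\kappa_t$ depend on no state other than $x_t$. Since $v_t$ is a natural parameter of $Q_t|_{S_t}$,
$$\Gamma_t=\big(\mathbb E_y\chi(x_t-y)\big)(\nabla_{v_t}\omega_t)^\top+\omega_t\,\mathbb E_y\big[\chi(x_t-y)(y-\mathbb E_yy)^\top\big].$$
So (5) gives $\mathbb E[\Gamma_t\mid u]=-K_t$.

Now $\Psi'U=\sum_tW_t$, where $W_t=\dot\psi_{t+1}\psi_t^\top+\psi_{t+1}\dot\psi_t^\top$. By independence and (5), the terms $\kappa_{t+1}\psi_t^\top$ and $\psi_{t+1}\dot\psi_t^\top$ have conditional mean zero. Hence
$$\mathbb E[W_t\mid u]=\mathbb E[\Gamma_{t+1}\mid u]\;U\;\mathbb E[x_t\psi_t^\top\mid u]=-K_{t+1}UK_t.$$
Given $u$, the matrix $W_t$ depends only on $x_{t-1},x_t,x_{t+1}$. The terms within each residue class modulo 3 are therefore conditionally independent. By Claims 5.3 and 5.4,
$$\mathbb E\|(\Psi'+H)U\|_F^2\le3\sum_t\mathbb E\|W_t\|_F^2\le\Pi T.$$
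Sum over an orthonormal basis of $d^2$ directions $U$, and apply Markov's inequality. ∎

We have excluded four events, each of probability at most $0.001$. Outside them, $\|H^{-1}\|\le\Pi/T$ and $\|\widetilde H-H\|\le1+\Pi T\delta$. So (2) applies when $\Pi_0$ is large enough. By (7) and Lemma 5.5,
$$\|E_2\|_F\le1+\Pi\sqrt T\,\delta+\Pi T\delta^2+(1+\Pi T\delta)\delta\le\Pi(1+T\delta^2).$$
Together with (2) and (6), this proves Theorem 3. ∎

## 6 The Initial Estimate and Proof of Theorem 1

Let $n=\lfloor T/4\rfloor$, and call the times $2,6,\dots,4n-2$ *sites*. Partition the real line into *cells* $[k/R,(k+1)/R)$, $k\in\mathbb Z$.

> **Algorithm 2: Real Versus Perturbed States**
>
> For each coordinate $j=1,\dots,d$:
> 1. At each site $t$, resample the $j$-th coordinate of $x_t$ uniformly within its cell. Write the result as $x_t'=x_t+s_te_j$, and *accept* the site if $x_t'\in S_t$.
> 2. Let $z_t=s_t\big(-x_{t-1},\ (x_t+x_t')/2,\ -x_{t+1}\big)\in\mathbb R^{3d}$.
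> 3. Find $\widehat\theta$ that maximizes $\sum_{t\text{ accepted}}\log\sigma(\langle\theta,z_t\rangle)$ over $\|\theta\|\le3R^2$, to additive error 1.
> 4. Use the first $d$ entries of $\widehat\theta$ as row $j$.
>
> Return the Frobenius projection $A_0$ of the resulting matrix onto $\{\|B\|\le R\}$.

Line 3 is an explicit concave maximization over a ball, which the ellipsoid method solves in the time stated in Theorem 1.

Fix $j$. Let $\Theta=I+A_*^\top A_*$ and $\theta_*=(A_*^\top e_j,\ \Theta e_j,\ A_*e_j)$, so that $\|\theta_*\|\le3R^2$. Given all the states outside the sites, the states at the sites are independent, with densities
$$p_t(x)\propto\exp\big(-\tfrac12x^\top\Theta x+x^\top(A_*x_{t-1}+A_*^\top x_{t+1})\big)\,\mathbf 1\{x\in S_t\}.$$
At an accepted site, $\log(p_t(x_t)/p_t(x_t'))=\langle\theta_*,z_t\rangle$. The resampling rule is symmetric, and exchanging $x_t$ with $x_t'$ changes $z_t$ to $-z_t$.

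Now condition also on the set of accepted sites and on their unordered pairs $\{x_t,x_t'\}$. The accepted $z_t$ are then independent. Each has two possible values, which are negatives of each other, and it takes the value $z$ with probability $\sigma(\langle\theta_*,z\rangle)$. So line 3 maximizes an exact conditional likelihood, however small the sets $S_t$ are.

To show that enough sites are informative, let $Y_t=(-x_{t-1},x_t,-x_{t+1})$ and $\beta=(\alpha/2)^{C_0}$, for a large absolute constant $C_0$. Call a site *good* if its acceptance probability, given the trajectory, exceeds $\beta$, and
$$|\langle\theta_*,Y_t\rangle|\le2R\sqrt{\log(1/\beta)}.$$
The next two lemmas are proved in Appendix A.

**Lemma 6.1.** *If $n\ge24d$, each of the following holds with probability at least $1-2^{-T}$.*

*(a) For every unit vector $\xi\in\mathbb R^{3d}$, fewer than $n/4$ sites have $|\langle\xi,Y_t\rangle|\le\beta/R$.*

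*(b) Fewer than $n/4$ sites fail to be good.*

**Lemma 6.2.** *With probability at least $1-T^{-3}$,*
$$\sum_{t\text{ accepted}}\big(\sigma(\langle\widehat\theta,z_t\rangle)-\sigma(\langle\theta_*,z_t\rangle)\big)^2\lesssim d\log T.$$

**Proof of Theorem 1(a).** Fix a trajectory that satisfies both parts of Lemma 6.1, and a unit vector $\xi$. At least $n/2$ sites are good and have $|b_0|>\beta/R$, where $b_0=\langle\xi,Y_t\rangle$. At such a site,
$$\langle\xi,z_t\rangle=s_t(b_0+b_1s_t),\qquad b_1=\xi_{d+j}/2.$$
The variable $s_t$ is uniform on an interval of length $1/R$ inside $[-1/R,1/R]$.

Put $\epsilon=\beta/12$. The event $|s_t|\le\epsilon/R$ has probability at most $2\epsilon$. The event $|b_0+b_1s_t|\le\epsilon|b_0|$ is possible only if $|b_1|\ge R|b_0|/2$, and then it has probability at most $4\epsilon$. Thus, with probability at least $\beta/2$, the site is accepted and
$$|\langle\xi,z_t\rangle|\ge\eta:=\frac{\beta^3}{144R^2}.$$

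Let $N(\xi)$ count the good, accepted sites that satisfy this inequality. Its expectation, given the trajectory, is at least $\beta n/4$. The sets $\{z:|\langle\xi,z\rangle|\ge\eta\}$ have VC dimension $O(d)$. We use the Vapnik–Chervonenkis bound: for $n\le T$ independent points and a class of VC dimension $O(d)$, with probability $1-T^{-3}$, all counts are within $O(\sqrt{nd\log T})$ of their expectations. Its proof by symmetrization and Sauer's lemma does not require identical distributions. Apply it with $z_t$ replaced by $0$ at sites that are rejected or not good. By the assumed lower bound on $T$,
$$N(\xi)\ge\beta n/8\quad\text{for all unit }\xi.$$

At a good site, since $\Theta_{jj}\le2R^2$,
$$|\langle\theta_*,z_t\rangle|=\big|s_t\langle\theta_*,Y_t\rangle+s_t^2\Theta_{jj}/2\big|\le2\sqrt{\log(1/\beta)}+1\le\log(1/\beta)+2.$$
So $\sigma'\gtrsim\beta$ within distance 1 of $\langle\theta_*,z_t\rangle$. Take $\xi$ in the direction of $\widehat\theta-\theta_*$. Lemma 6.2 gives
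$$\beta^3n\,\min\{1,\eta^2\|\widehat\theta-\theta_*\|^2\}\lesssim d\log T.$$
The lower bound on $T$ rules out the value 1 for the minimum. Hence
$$\|\widehat\theta-\theta_*\|^2\lesssim R^4\beta^{-9}\,\frac{d\log T}{T}.$$
Sum over the $d$ rows. The projection cannot increase the distance to $A_*$, and the total failure probability is at most $2d(2^{-T}+T^{-3})\le1/T$. ∎

**Proof of Theorem 1(b).** By part (a), $B=A_0$ has $\delta^2\le\Pi/T$. If $T\ge(2dR\tau/\alpha)^C$ with $C$ large, the conditions of Theorem 3 hold, and its last term is at most $1/\sqrt T$. The failure probability, including that of the Monte Carlo step, is at most $0.004+2/T\le0.01$. ∎

## 7 Conclusion and Future Work

A linear system can be identified in polynomial time from one trajectory that was exponentially unlikely to survive. For stable systems of bounded norm, the minimax error is of order $(d+\alpha^{-2})/\sqrt T$. Several questions remain.

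- Does the sharp rate hold without stability, and as soon as $T\gtrsim(d+\alpha^{-2})^2$? Our expansion in Section 5 needs a bound on the average squared state and a longer trajectory.
- Remark 3.2 rules out an unknown noise covariance in general. What is the minimax rate if the system is promised to be stable?
- Theorem 2(b) uses sets that change with time. How long must the trajectory be when there is one fixed, unknown set?

## Appendix A: Proofs for the Initial Estimate

### A.1 Proof of Lemma 6.1

For each part, we show that the failure event, intersected with $\mathcal S$, has $\mathbb P_0$-probability at most $(\alpha/2)^T$. Assumption 1 then gives the lemma. Note that $n\ge T/5$.

**Part (a).** Under $\mathbb P_0$, the precision matrix of the whole trajectory has norm at most $(1+R)^2\le4R^2$. Given the states at multiples of 4, the $Y_t$ are therefore independent Gaussians with covariance at least $I/(4R^2)$. For any fixed $\xi$ with $\|\xi\|\ge1$, the event $|\langle\xi,Y_t\rangle|\le\beta/R$ has conditional probability at most $2\beta$.

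Suppose that (a) fails on a set $\mathcal I$ of at least $n/4$ sites. Almost surely, any $3d$ of the $Y_t$ are linearly independent, so
$$\{\xi:\ |\langle\xi,Y_t\rangle|\le\beta/R\ \text{ for all }t\in\mathcal I\}$$
is a bounded polytope. It contains a unit vector, so it has a vertex of norm at least 1. That vertex is determined by equations $\langle\xi,Y_t\rangle=\pm\beta/R$ at $3d$ sites of $\mathcal I$.

There are at most $4^n$ choices of $\mathcal I$, these sites and their signs. For each choice, the vertex is independent of the remaining $Y_t$. At least $n/4-3d\ge n/8$ of them must satisfy its inequality. The failure probability is thus at most $4^n(2\beta)^{n/8}$, which is at most $(\alpha/2)^T$ for large $C_0$.

**Part (b).** Under $\mathbb P_0$, condition on everything except the $j$-th coordinates at the sites. These coordinates are independent Gaussians with precision $\Theta_{jj}\le2R^2$, and $\langle\theta_*,Y_t\rangle\sim\mathcal N(0,\Theta_{jj})$. So the second requirement of goodness fails with probability at most $2\beta$.

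The conditional density $\phi$ of such a coordinate is unimodal and at most $R$. Hence
$$\sum_{\text{cells}}\frac1R\sup_{\text{cell}}\phi\le1+\frac2R\sup\phi\le3.$$
The acceptance probability is the fraction of the current cell that lies in the corresponding section of $S_t$. So the probability that $x_t\in S_t$ while this fraction is at most $\beta$ is at most $3\beta$.

Each site thus survives without being good with probability at most $5\beta$, independently of the others. The probability that $n/4$ or more sites do so is at most $2^n(5\beta)^{n/4}\le(\alpha/2)^T$. ∎

### A.2 Proof of Lemma 6.2

This is the usual bracketing argument for maximum likelihood. Condition as in Section 6, and write $z_t=\varepsilon_ty_t$ at the accepted sites, with $y_t$ fixed and independent signs $\varepsilon_t$. Let
$$p_t^\theta(\pm)=\sigma(\pm\langle\theta,y_t\rangle),\qquad p_t^*=p_t^{\theta_*},\qquad q_t^\theta(\pm)=\lceil n\,p_t^\theta(\pm)\rceil/n.$$
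The array $q^\theta$ is determined by the truth values of at most $2n^2$ linear inequalities in $\theta\in\mathbb R^{3d}$. It therefore takes $n^{O(d)}$ values.

For one such value $q$, set $h_t^2=\sum_\pm\big(\sqrt{q_t(\pm)}-\sqrt{p_t^*(\pm)}\big)^2$. Since $\sum_\pm q_t(\pm)\le1+2/n$,
$$\mathbb E\sqrt{q_t(\varepsilon_t)/p_t^*(\varepsilon_t)}\le1+\frac1n-\frac{h_t^2}2.$$
By independence, Markov's inequality and a union bound, with probability at least $1-T^{-3}$ every $q$ satisfies
$$\sum_t\log\frac{q_t(\varepsilon_t)}{p_t^*(\varepsilon_t)}\le-\sum_th_t^2+Cd\log T.$$
For $q=q^{\widehat\theta}$, the left side is at least $-1$, because $q^{\widehat\theta}\ge p^{\widehat\theta}$ and $\theta_*$ is feasible in line 3. Finally, $|p_t^{\widehat\theta}(\pm)-p_t^*(\pm)|\le1/n+2h_t$. ∎

## Appendix B: Technical Claims

### B.1 Proof of Claim 5.3

We have $\Lambda(B)\succeq2I$, and $\Lambda(B)$ and its first two directional derivatives have norm at most $4R^2$. The vector $v_t(B)$ and its first two derivatives have norm $O(R^2X_t)$. So the mean $m=\Lambda(B)^{-1}v_t(B)$ and its first two derivatives have norm at most $\Pi X_t$.

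Let $q(y,y')$ be the density of $Q_t^B\otimes Q_t^B$, and let $G=1+\|y-m\|^2+\|y'-m\|^2$. Differentiating the Gaussian density gives
$$|q^{(k)}|\le\Pi X_t^k\,G^2\,q\qquad(k=1,2).$$
Under $q$, the variable $G-1$ is stochastically dominated by $\chi^2_{2d}$. For large $C$, the region $G>C(d+\log T)$ therefore contributes at most $T^{-2}$ to $\int G^2q$. Splitting at this level,
$$\int_{S_t\times S_t}G^2q\le\Pi\,a_t(B)^2+T^{-2}\le\Pi Z,$$
where $Z$ is the denominator in (1).

Hence the $k$-th derivatives of both the numerator and the denominator are at most $\Pi X_t^kZ$ in absolute value. The numerator itself is at most $Z$ in absolute value. The quotient rule proves the claim. ∎

### B.2 Proof of Claim 5.4

The KL divergence of $\mathbb P$ from $\mathbb P_0$ is at most $T\log(1/\alpha)$. The variational formula for relative entropy gives
$$\tfrac14\,\mathbb E\sum_t\|w_t\|^2\le T\log(1/\alpha)+\log\mathbb E_0\,e^{\sum_t\|w_t\|^2/4}=T\log(1/\alpha)+\tfrac{dT}2\log2.$$
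Since $x_t=\sum_{k<t}A_*^kw_{t-k}$, Young's convolution inequality gives $\sum_t\|x_t\|^2\le\tau^2\sum_t\|w_t\|^2$. Finally, $\mathbb E\|\zeta_t\|^2=d$. ∎

## Appendix C: Proof of Theorem 2

### C.1 Part (a)

It suffices to prove each of the two terms separately.

**The term $d/\sqrt T$.** Take $S_t=\mathbb R^d$ and $\epsilon=d/(4\sqrt T)\le1/4$. The Frobenius ball of radius $\epsilon$ contains at least $8^{d^2}$ matrices at pairwise distance at least $\epsilon/8$. For each of them, the states have covariance at most $\frac43I$. So the KL divergence between the trajectory laws of any two, $A$ and $A'$, is
$$\tfrac12\sum_t\mathbb E\|(A-A')x_{t-1}\|^2\le3T\epsilon^2.$$
By Fano's inequality, a uniformly chosen member is identified with probability at most
$$\frac{3T\epsilon^2+\log2}{d^2\log8}<\frac23.$$
For some member, the error is therefore at least $\epsilon/16$ with probability at least $1/3$.

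**The term $\alpha^{-2}/\sqrt T$.** We may assume $\alpha\le1/5$, since otherwise the first term dominates up to a constant. Take
$$S_t=\{x:|\langle x,e_1\rangle|\le3\alpha\},\qquad A_*=\pm\epsilon\,e_1e_1^\top,\qquad\epsilon=\frac{\alpha^{-2}}{36\sqrt T}\le\frac12.$$
From a surviving state, the next one survives if the first noise coordinate falls in a certain interval of length $6\alpha$ inside $[-1,1]$. The Gaussian density exceeds $1/6$ there, so Assumption 1 holds for both signs.

Only the first coordinates $y_t$ carry information about the sign. Given all $|y_t|$, their signs $\varepsilon_t$ have law proportional to
$$\exp\Big(\pm\sum_{t<T}h_t\varepsilon_t\varepsilon_{t+1}\Big),\qquad h_t=\epsilon|y_ty_{t+1}|\le9\epsilon\alpha^2.$$
The normalizing constant $2^T\prod_t\cosh h_t$ is the same in both cases, so the magnitudes have the same law. Given the magnitudes, $\varepsilon_1$ is uniform, and the products $\varepsilon_t\varepsilon_{t+1}$ are independent with means $\pm\tanh h_t$. The KL divergence between the two survivors is therefore
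$$\mathbb E\sum_t2h_t\tanh h_t\le162\,T\epsilon^2\alpha^4=\frac18.$$
By Pinsker's inequality, their total variation distance is at most $1/4$. Under one of the two signs, the error is at least $\epsilon$ with probability at least $3/8$. ∎

### C.2 Part (b)

The first instance has $A_*=1/2$ and $S_t=\mathbb R$. We imitate it using $A_*=0$ and random sets.

Let $\gamma=\mathcal N(0,1)$. By Lemma 4.1, the law of the first instance is a mixture, over $u$, of products $\bigotimes_tQ_t$. Each $Q_t$ is Gaussian, with precision in $[2,5/2]$ and mean $m_t=\mathbb E[x_t\mid u]$. Maximizing the density ratio gives
$$f_t:=\frac{dQ_t}{d\gamma}\le M_t:=2e^{m_t^2}.$$
Since $\mathbb Em_t^2\le\mathbb Ex_t^2\le4/3$, we have $\mathbb E\sum_t\log M_t\le3T$.

Draw $u$ from this law, and draw $\vartheta_1,\dots,\vartheta_T$ independently and uniformly from $[0,1]$. For an integer $k$, set
$$S_t=\{y:\ (ky+\vartheta_t)\bmod1<f_t(y)/M_t\}.$$
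The function $f_t$ is continuous, so $\gamma(S_t)\to1/M_t$ as $k\to\infty$, for every $u$ and $\vartheta_t$. By Markov's inequality, for a small absolute constant $\alpha$ and all large $k$, these sets satisfy Assumption 1 for $A_*=0$ with probability at least $0.9$.

Also, $\mathbb E_{\vartheta_t}[M_t\mathbf 1_{S_t}(y)]=f_t(y)$ for every $y$. Given $u$, the $L^1$ distance between $\mathbb E_{\vartheta_t}[\gamma|_{S_t}]$ and $Q_t$ is therefore at most $\mathbb E_{\vartheta_t}|1-M_t\gamma(S_t)|$, which tends to zero. By bounded convergence, the law of the survivor, averaged over the sets, converges in total variation to the law of the first instance.

An estimator with the stated guarantee would output a value in $(-1/4,1/4)$ with probability at least $0.9\cdot\frac23=0.6$ under the averaged law. Under the first instance, it would do so with probability at most $1/3$. This is impossible for large $k$. ∎
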